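# Partial monitoring with action-specific features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite partial-monitoring game has minimax regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$. We ask whether this remains true when the learner receives side information and the feedback of each action follows its own regression model, with its own features. The models interact, because they all describe the same hidden outcome. For linear models we prove a dichotomy that depends on the features alone. If the matrices preserving the kernels of all feature maps have a cyclic vector, then every game has one of the four classical rates. Otherwise, every rational exponent between $1/2$ and $2/3$ is attained by some game. For example, five actions, six outcomes and scalar side information suffice for minimax regret $\widetilde\Theta(T^{3/5})$. We also determine all the exponents that can occur, for both linear and multinomial logit models.

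## 1 Introduction

In partial monitoring, a learner repeatedly selects one of finitely many actions. A hidden outcome determines, through two known matrices, what the learner pays and what it sees. The classification theorem sorts these games into four kinds, *trivial*, *easy*, *hard* and *hopeless*, whose minimax regret grows with exponent $0$, $1/2$, $2/3$ and $1$.

Bartók and Szepesvári [2012] let the outcome distribution depend on side information shown before each decision. Since the outcome is never seen, they fit one regression model to the feedback of each action. In their logistic example every action has its own features, and the opponent's class is *defined* as the set of maps that agree with all the models. They assume that this intersection is non-empty and use nothing else about it.

Action-specific features arise naturally. Suppose that products come from two lines, and that the side information $(x_1,x_2)$ gives the probability of each line for the current product. One test is known to give nominal results on line 2, so its deviation from nominal is proportional to $x_1$. A second test is nominal on line 1, and a third behaves alike on both lines. The tests then have features $x_1$, $x_2$ and $x_1+x_2$. Since they examine the same product, their models constrain one another.

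In this paper we ask which features leave the classification intact, and what replaces it for the others. Our main result, Theorem 3, answers both questions for linear models. A condition of linear algebra decides whether the four classes survive. When it fails, as it does for the three tests above, all rational exponents between easy and hard appear. We also obtain the complete lists of exponents:

| Model of each action's feedback | Exponents that occur |
|---|---|
| linear | $\{0\}\cup(\mathbb Q\cap[1/2,2/3])\cup\{1\}$ |
| multinomial logit | $(\mathbb Q\cap[0,2/3])\cup\{1\}$ |

### 1.1 Related work

The classification is due to Bartók et al. [2011, 2014] and was completed by Lattimore and Szepesvári [2019]. Kirschner et al. [2020, 2023] extended it to linear partial monitoring with finitely many actions, including convex parameter constraints, and gave contextual upper bounds.

With side information, Bartók and Szepesvári [2012] proved an $\widetilde O(\sqrt T)$ bound for easy games, where the tilde hides powers of $\log T$. Heuillet et al. [2024] added $\widetilde O(T^{2/3})$ for hard games. Balagopalan et al. [2026] obtained both rates efficiently for general function classes, and observed that the matching lower bounds are inherited from the game without side information. That inheritance requires the class to contain suitable constant maps, which an intersection of action-specific models need not do.

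The closest work on other exponents is by Lattimore [2022]. He realized every exponent in $[1/2,1]$ with infinitely many outcomes, and the exponent $4/7$ in a finite game under Rustichini's regret. Our games are finite and our regret is the standard one. We know of no earlier characterization of the features under which the classification holds.

The quantity $\psi$ below is a confidence-set relative of the information ratio used by Lattimore [2022] and of the decision-estimation coefficient of Foster et al. [2021]. Theorem 1 follows that line of work and serves here as a tool. The matrices leaving a family of subspaces invariant form a classical object in operator theory [Halmos, 1971].

## 2 Problem definition

Let $\mathcal K_n\subseteq\mathbb R^n$ be the probability simplex. A game has $N$ actions and $M$ outcomes. Action $i$ has a loss vector $\ell_i\in[0,1]^M$ and shows one of $\sigma_i$ symbols, determined by the outcome. Its *signal matrix* $S_i\in\{0,1\}^{\sigma_i\times M}$ maps an outcome distribution to the distribution of that symbol. The game also specifies a non-empty class $\mathcal F$ of maps $\mathcal K_d\to\mathcal K_M$.

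The opponent secretly fixes $f\in\mathcal F$. In round $t$ it shows $x_t\in\mathcal K_d$, which may depend on the past. The learner chooses $I_t$, an outcome $J_t$ is drawn from $f(x_t)$, and the learner sees $Y_t=S_{I_t}e_{J_t}$. With $\Delta_i(p)=\ell_i^\top p-\min_j\ell_j^\top p$, the minimax regret and the *exponent* of the game are

$$R_T^*=\inf_{\text{learner}}\ \sup_{\text{opponent}}\ \mathbb E\sum_{t=1}^T\Delta_{I_t}(f(x_t)),\qquad \gamma=\lim_{T\to\infty}\frac{\log(1+R^*_T)}{\log T}.$$

Theorem 2 shows that the limit exists in our games. A game is *non-degenerate* if every action is the unique optimal action for some $p\in\mathcal K_M$.

Following Bartók and Szepesvári [2012, Section 6.2], we give each action a set $\mathcal Q_i$ of maps $\mathcal K_d\to\mathcal K_{\sigma_i}$ and let

$$\mathcal F=\{f:\ S_if\in\mathcal Q_i\text{ for every }i\}.\tag{1}$$

We consider two kinds of models.

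**Linear games.** We are given a baseline $p^\circ\in\mathcal K_M$ and a number $0<\kappa<\min_jp_j^\circ$. Each action has a rational *feature matrix* $\Phi_i$ with $d$ columns and independent rows. The set $\mathcal Q_i$ consists of the maps $x\mapsto S_ip^\circ+\theta\,\Phi_ix$, for matrices $\theta$, whose values on $\mathcal K_d$ are probability vectors with entries at least $\kappa$.

**Logit games.** The set $\mathcal Q_i$ consists of the maps $x\mapsto\operatorname{softmax}(\Psi_i(x)\theta)$. Here $\theta$ ranges over a compact box, and the matrix $\Psi_i(x)$ is analytic in a neighborhood of $\mathcal K_d$. By compactness, all symbol probabilities are again at least some $\kappa>0$.

## 3 Preliminaries

Norms are Euclidean unless marked otherwise. The letters $c,C$ denote positive constants that depend only on the game and may change from line to line.

Let $S$ be the matrix obtained by stacking $S_1,\dots,S_N$, and let $\mathcal P_x=\{f(x):f\in\mathcal F\}$. A *fiber* is a non-empty set of the form $\{p\in\mathcal K_M:Sp=q\}$. Because (1) constrains only $Sf$, each $\mathcal P_x$ is a union of fibers. In a linear game it is also convex.

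**Definition 1.** *For a non-empty $P\subseteq\mathcal K_M$, the* gap *and the* width *of action $i$ are*

$$g_i(P)=\sup_{p\in P}\Delta_i(p),\qquad w_i(P)=\sup_{p,p'\in P}\|S_i(p-p')\|.$$

*For $\lambda>0$, the* value *of $P$ is $\min_i\{g_i(P)-\lambda w_i(P)^2\}$. We write $\psi(\lambda)$ for the supremum of the value over all $x$ and all non-empty $P\subseteq\mathcal P_x$.*

Clearly $0\le\psi\le1$. Keeping only one nearly maximizing point for each gap cannot increase any width. Hence

$$\psi(\lambda)=\sup_x\ \sup_{p_1,\dots,p_N\in\mathcal P_x}\ \min_i\Big\{\Delta_i(p_i)-\lambda\max_{j,k}\|S_i(p_j-p_k)\|^2\Big\}.\tag{2}$$

We will use four published results.

**Fact 1** [Hoffman, 1952]. *There is a $C$ such that, for all $p\in\mathcal K_M$ and $q\in S\mathcal K_M$, some $p'\in\mathcal K_M$ satisfies $Sp'=q$ and $\|p-p'\|\le C\|Sp-q\|$.*

**Fact 2** [van den Dries, 1986]. *Suppose a function $(1,\infty)\to[0,\infty)$ is first-order definable in the real field with restricted analytic functions. Then it is eventually zero, or asymptotic to $c\lambda^{-r}$ for some $c>0$ and $r\in\mathbb Q$.*

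**Fact 3** [Abbasi-Yadkori et al., 2011, Theorem 1]. *Let $\varepsilon_s\in[-1,1]$ be martingale differences, let $\phi_s$ be predictable vectors, and let $V_t=I+\sum_{s\le t}\phi_s\phi_s^\top$. With probability at least $1-\delta$, for all $t$,*

$$\Big\|\sum_{s\le t}\varepsilon_s\phi_s\Big\|^2_{V_t^{-1}}\le\log\det V_t+2\log(1/\delta).$$

**Fact 4** [Matsumura, 1986, Theorems 7.6 and 8.8]. *Let $\widehat{\mathcal R}$ be the completion of a Noetherian ring $\mathcal R$ at an ideal. Given a finite homogeneous linear system with coefficients in $\mathcal R$, every solution over $\widehat{\mathcal R}$ is an $\widehat{\mathcal R}$-linear combination of solutions over $\mathcal R$.*

## 4 The algorithm

Like CBP-Side [Bartók and Szepesvári, 2012], our algorithm estimates each action's feedback from that action's data alone. It then keeps only the outcome distributions that the models allow jointly, and it trades gap against width. We make no claim about its running time.

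Both kinds of models can be written as $q_i^\theta(x)=\mu_i(\Psi_i(x)\theta)$, with $\theta$ in a compact convex set $\Theta_i$, with $\Psi_i$ bounded, and with $\mu_i$ Lipschitz. We may also assume that

$$\big\langle q_i^\theta(x)-q_i^{\theta'}(x),\ \Psi_i(x)(\theta-\theta')\big\rangle\ge\kappa\|\Psi_i(x)(\theta-\theta')\|^2.\tag{3}$$

For linear models, take $\mu_i(\eta)=S_ip^\circ+\eta$. For logit models, center the columns of $\Psi_i(x)$, which does not change the model. The Jacobian $\operatorname{diag}(q)-qq^\top$ of the softmax is at least $\kappa I$ on centered vectors, and this gives (3).

With sums running over the rounds $s<t$ in which $I_s=i$, define

$$V_{i,t}=I+\sum_s\Psi_i(x_s)^\top\Psi_i(x_s),\qquad \xi_{i,t}(\theta)=\sum_s\Psi_i(x_s)^\top\big(Y_s-q_i^\theta(x_s)\big).$$

For a large enough game-dependent constant $B$, let

$$\mathcal C_i(t)=\Big\{q_i^\theta(x_t):\ \theta\in\Theta_i,\ \|\xi_{i,t}(\theta)\|_{V_{i,t}^{-1}}\le B\sqrt{\log T}\Big\}.$$

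**Algorithm 1** The algorithm CBP-Joint

> Input: the game, $T$ and $\lambda$. For $t=1,\dots,T$:
> 1. Receive $x_t$ and compute $\mathcal C_1(t),\dots,\mathcal C_N(t)$.
> 2. Set $P(t)=\{p\in\mathcal P_{x_t}:S_ip\in\mathcal C_i(t)\text{ for all }i\}$.
> 3. Choose $I_t$ minimizing $g_i(P(t))-\lambda w_i(P(t))^2$, or any action if $P(t)$ is empty.
> 4. Observe $Y_t$.

## 5 Analysis of CBP-Joint

We first bound the confidence sets, using the argument of Filippi et al. [2010].

**Lemma 1.** *Let $T\ge2$. With probability at least $1-1/T$, we have $S_if(x_t)\in\mathcal C_i(t)$ for all $i$ and all $t\le T$. On this event, $\sum_{t\le T}\operatorname{diam}(\mathcal C_{I_t}(t))^2\le C\log^2T$.*

*Proof.* At the true parameter, $\xi_{i,t}$ is a sum of $\sigma_i$ martingales of the kind in Fact 3, one for each row of $\Psi_i$. The design matrix of each is dominated by $V_{i,t}$, and $\log\det V_{i,t}\le C\log T$. A union bound with $\delta=1/(NMT)$ proves the first claim.

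Let $\theta,\theta'$ both pass the test defining $\mathcal C_i(t)$. Write $V=V_{i,t}$ and $u=\theta-\theta'$. By (3),

$$\kappa\big(\|u\|_V^2-\|u\|^2\big)\le u^\top\big(\xi_{i,t}(\theta')-\xi_{i,t}(\theta)\big)\le2B\sqrt{\log T}\,\|u\|_V.$$

Since $\Theta_i$ is bounded, $\|u\|_V^2\le C\log T$. Thus $\operatorname{diam}(\mathcal C_i(t))^2\le C\min\{1,y\}\log T$, where $y$ is the squared operator norm of $\Psi_i(x_t)V^{-1/2}$. For $i=I_t$,

$$\min\{1,y\}\le2\log(1+y)\le2\log(\det V_{i,t+1}/\det V_{i,t}),$$

and the right-hand side telescopes. □

**Theorem 1.** *In a linear or logit game, for all $\lambda>0$ and $T\ge2$,*

$$c\min\{T\psi(\lambda),\lambda\}\ \le\ R_T^*\ \le\ 1+T\psi(\lambda)+C\lambda\log^2T.$$

*The same holds if $\mathcal F$ is replaced by any non-empty subclass.*

*Proof.* On the event of Lemma 1 we have $f(x_t)\in P(t)$. The choice of $I_t$ then gives

$$\Delta_{I_t}(f(x_t))\le\psi(\lambda)+\lambda\operatorname{diam}(\mathcal C_{I_t}(t))^2.$$

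Summing over $t$ proves the upper bound.

For the lower bound, take $0<\psi'<\psi(\lambda)$. By (2), there are $x$ and $p_1,\dots,p_N\in\mathcal P_x$, with widths $w_i$, such that $\Delta_i(p_i)\ge\psi'+\lambda w_i^2$ for all $i$. Let $\mathbb P_j$ be the law of the play when the opponent always shows $x$ and $f(x)=p_j$.

Set $\eta=\kappa/(2N^2)$. Let $\tau$ be the first $t$ with $\sum_{s\le t}w_{I_s}^2>\eta$, or $T$ if there is none. Define $Z_i=\Delta_i(p_i)\,|\{t\le\tau:I_t=i\}|$. On every play, $\sum_iZ_i\ge m:=\min\{T\psi',\lambda\eta\}$. So some $i$ satisfies $\mathbb P_1(Z_i\ge m/N)\ge1/N$.

The variable $Z_i$ is determined by the learner's random seed and the observations before round $\tau$. We have $\mathrm{KL}(q\|q')\le\|q-q'\|^2/\kappa$ whenever the entries of $q'$ are at least $\kappa$. By the chain rule, the divergence between the laws of these data under $\mathbb P_1$ and $\mathbb P_i$ is at most $\eta/\kappa$. Pinsker's inequality gives $\mathbb P_i(Z_i\ge m/N)\ge1/(2N)$. The expected regret under $\mathbb P_i$ is therefore at least $m/(2N^2)$. □

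If $\psi(\lambda)=\Theta(\lambda^{-r})$, then choosing $\lambda=T^{1/(1+r)}$ gives

$$cT^\gamma\le R_T^*\le CT^\gamma\log^2T\quad\text{for large }T,\qquad\gamma=\frac1{1+r}.\tag{4}$$

**Theorem 2.** *Every linear or logit game has a rational exponent in $[0,2/3]\cup\{1\}$. No linear game has an exponent in $(0,1/2)$.*

*Proof.* A distribution $p$ lies in $\mathcal P_x$ exactly when there are $\theta_i\in\Theta_i$ such that $S_ip=q_i^{\theta_i}(x)$ for all $i$, and $(q_i^{\theta_i}(y))_i\in S\mathcal K_M$ for all $y\in\mathcal K_d$. Together with (2), this shows that Fact 2 applies to $\psi$. If $\psi$ is eventually zero, Theorem 1 gives $\gamma=0$. Otherwise (4) holds with a rational $r\ge0$.

Suppose that some fiber $P\subseteq\mathcal P_x$ has $g_i(P)>0$ for all $i$. Its widths vanish, so $\psi$ is bounded away from zero and $\gamma=1$.

If there is no such fiber, take any $P\subseteq\mathcal P_x$ of positive value. All its widths are at most $\lambda^{-1/2}$. Pick a point of $P$ and an action $i$ that is optimal on the whole fiber of that point. Fact 1 gives $g_i(P)\le C\max_jw_j(P)\le C\lambda^{-1/2}$. Hence $\psi(\lambda)\le C\lambda^{-1/2}$ and $\gamma\le2/3$.

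Now let the game be linear. If $p\mapsto\min_j\ell_j^\top p$ is affine on $\mathcal P_x$, then an action that is optimal at a relative interior point is optimal throughout $\mathcal P_x$. If this holds for every $x$, then $R_T^*=0$. Otherwise this concave piecewise linear function has a kink at an interior point $\bar p$ of a segment in some $\mathcal P_x$. With $u$ the direction of the segment,

$$\Delta_i(\bar p+\varepsilon u)+\Delta_i(\bar p-\varepsilon u)\ge c\varepsilon$$

for all $i$ and all small $\varepsilon>0$. The set $\{\bar p\pm\varepsilon u\}$ has value at least $c\varepsilon/2-C\lambda\varepsilon^2$. So $\psi(\lambda)\ge c/\lambda$ for large $\lambda$, and $\gamma\ge1/2$. □

## 6 The possible rates

All our constructions share one loss structure. A *guessing game* has two *guesses*, $+$ and $-$, and some *probes*.

- The guesses have the same signal matrix $S_+$. Their losses are $\ell_\pm=(\mathbf 1\pm v)/2$, where $v\in[-1/2,1/2]^M$ is non-zero and sums to zero.
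- Each probe has loss $0$ on one outcome and loss $1$ on all others. Different probes use different outcomes.
- All distributions in all the sets $\mathcal P_x$ have entries at most $1/4$.

On $\mathcal P_x$, every probe then has gap at least $1/4$, and $\Delta_\pm(p)=\max\{\pm v^\top p,0\}$. The game is non-degenerate, since each probe is uniquely optimal at a vertex of $\mathcal K_M$ and each guess is uniquely optimal somewhere near the uniform distribution.

### 6.1 Linear models

**Definition 2.** *A* dictionary *$\mathcal D$ is a finite set of feature matrices with $d$ columns that includes the identity. A linear game* uses *$\mathcal D$ if every $\Phi_i$ belongs to $\mathcal D$. Let*

$$\mathcal A=\{A\in\mathbb R^{d\times d}:\ A\ker\Phi\subseteq\ker\Phi\text{ for all }\Phi\in\mathcal D\}.$$

*A vector $x$ is* cyclic *if the subspace $\mathcal Ax=\{Ax:A\in\mathcal A\}$ is all of $\mathbb R^d$.*

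Equivalently, $A\in\mathcal A$ when $\Phi Ax$ is a linear function of $\Phi x$ for each $\Phi\in\mathcal D$. Non-cyclic vectors are the common zeros of finitely many homogeneous polynomials. So if a cyclic vector exists, then almost every $x\in\mathcal K_d$ is cyclic, and a rank computation at a random point tests the condition.

**Theorem 3.** *Let $\mathcal D$ be a dictionary.*

*(a) If a cyclic vector exists, then every linear game using $\mathcal D$ has exponent $0$, $1/2$, $2/3$ or $1$.*

*(b) Otherwise, for every rational $\gamma\in(1/2,2/3)$, some non-degenerate linear game using $\mathcal D$ has $R_T^*=\widetilde\Theta(T^\gamma)$.*

*Remark 1.* Case (a) covers two familiar situations.

- All features are selected from one list of independent linear functions. Then $\mathcal A$ contains the matrices that are diagonal in a corresponding basis. Any two row spaces can be spanned from such a list, so case (b) needs at least three feature matrices besides the identity.
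- All models share a non-zero feature $\phi^\top x$, such as an intercept. Then $y\phi^\top\in\mathcal A$ for every $y$.

For $d=2$ and the features $x_1,x_2,x_1+x_2$, the algebra contains only multiples of $I$, so case (b) applies.

*Proof of Theorem 3(a).* Let $\mathcal L$ be the space of $M\times d$ matrices $K$ with zero column sums such that $S_iK$ vanishes on $\ker\Phi_i$ for every $i$. We claim that the affine hull of $\mathcal P_x$ is $p^\circ+\mathcal Lx$.

For small $K\in\mathcal L$, the map $y\mapsto p^\circ+Ky$ belongs to $\mathcal F$, which gives one inclusion. Conversely, given $f\in\mathcal F$, let $K$ have columns $f(e_j)-p^\circ$. Then $K\in\mathcal L$, and $u=f(x)-p^\circ-Kx$ lies in $\ker S$. The matrix $K+u\mathbf 1^\top$ lies in $\mathcal L$ and sends $x$ to $f(x)-p^\circ$. This proves the claim.

Since $\mathcal L\mathcal A\subseteq\mathcal L$, a cyclic $x$ satisfies $\mathcal Ly\subseteq\mathcal Lx$ for all $y$. Thus $\mathcal Lx$ is the same subspace $W$ for every cyclic $x$.

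Cyclic vectors are dense in $\mathcal K_d$, and $Sf$ is continuous. By Fact 1, every point of $\mathcal P_x$ is a limit of points of $\mathcal P_{x'}$ as cyclic vectors $x'$ tend to $x$. In (2) we may therefore restrict attention to cyclic $x$ and to points in the relative interior $\operatorname{ri}\mathcal P_x$. Write $\operatorname{Opt}(p)$ for the set of actions optimal at $p$.

*Case 1.* There are a cyclic $x$, a point $p\in\operatorname{ri}\mathcal P_x$ and a vector $u\in W$ such that $S_iu=0$ for all $i\in\operatorname{Opt}(p)$, while $\ell_i^\top u$ is not constant on $\operatorname{Opt}(p)$.

On the set $\{p\pm\varepsilon u\}$, actions in $\operatorname{Opt}(p)$ have width zero and gap at least $c\varepsilon$. All other actions have gap at least $c$ and width at most $C\varepsilon$. Taking $\varepsilon$ to be a small multiple of $\lambda^{-1/2}$ gives $\psi(\lambda)\ge c\lambda^{-1/2}$. By Theorem 2, $\gamma\in\{2/3,1\}$.

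*Case 2.* There are no such $x,p,u$. Only finitely many sets $\operatorname{Opt}(p)$ occur, and $W$ is fixed. Hence a single constant $C$ satisfies

$$|(\ell_i-\ell_j)^\top u|\le C\max_{k\in\operatorname{Opt}(p)}\|S_ku\|\qquad\text{for }u\in W\text{ and }i,j\in\operatorname{Opt}(p),\tag{5}$$

for all cyclic $x$ and all $p\in\operatorname{ri}\mathcal P_x$.

We now use the path argument behind CBP-Side. Let $P\subseteq\operatorname{ri}\mathcal P_x$ be finite. Among the actions that are optimal somewhere in the convex hull of $P$, let $i$ have the largest width, and let it be optimal at $p$. For $p'\in P$, list actions $i=i_0,\dots,i_n$ that are successively optimal along the segment from $p$ to $p'$, with $n\le N$. Consecutive actions are both optimal at some point of the segment. By (5),

$$\Delta_i(p')\le(\ell_i-\ell_{i_n})^\top(p'-p)=\sum_{s=1}^n(\ell_{i_{s-1}}-\ell_{i_s})^\top(p'-p)\le NCw_i(P).$$

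The value of $P$ is thus at most $(NC)^2/(4\lambda)$. By Theorems 1 and 2, $\gamma\in\{0,1/2\}$. □

Without a cyclic vector, the subspace $\mathcal Lx$ can rotate with $x$, and the constant in (5) can blow up. The next lemma converts the speed of this blow-up into an exponent.

**Lemma 2.** *Consider a linear guessing game with uniform baseline $p^\circ$, and let $0<a<b$ be integers. Assume the following.*

*(i) For all $x$ and all $u\in\mathcal P_x-\mathcal P_x$, we have $|v^\top u|\le C\|S_+u\|^{a/b}\|Su\|^{1-a/b}$.*

*(ii) There is a $t_0>0$ and, for all small $z>0$, there are $x(z)\in\mathcal K_d$ and bounded vectors $u(z)$ such that*

$$p^\circ+tu(z)\in\mathcal P_{x(z)}\ \text{ for }|t|\le t_0,\qquad|v^\top u(z)|\ge cz^a,\qquad\|S_+u(z)\|\le Cz^b.$$

*Then (4) holds with $\gamma=(2b-a)/(3b-a)$.*

*Proof.* Put $\rho=a/b$ and $r=1/(2-\rho)$. Let $P\subseteq\mathcal P_x$ have positive value. Then $v^\top p$ takes both signs on $P$, so $G=g_+(P)+g_-(P)$ equals $\sup_{p,p'\in P}|v^\top(p-p')|$. Also $\lambda w_+(P)^2\le G$, and $\lambda w_i(P)^2\le1$ for all $i$. By (i),

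$$G\le C(G/\lambda)^{\rho/2}\lambda^{-(1-\rho)/2}.$$

Hence $G\le C\lambda^{-r}$, and so $\psi(\lambda)\le C\lambda^{-r}$.

For the converse, take $P=\{p^\circ\pm tu(z)\}$ with $t=\varepsilon\lambda^{-1/2}$ and $z=\lambda^{-1/(4b-2a)}$. Gap minus $\lambda$ times squared width is at least $1/4-C\varepsilon^2$ for a probe. For a guess it is at least

$$ctz^a-C\lambda t^2z^{2b}=(c\varepsilon-C\varepsilon^2)\lambda^{-r}.$$

A small constant $\varepsilon$ gives $\psi(\lambda)\ge c\lambda^{-r}$ for large $\lambda$. □

*Example (regret $T^{3/5}$).* Let $d=2$, and let the outcomes be the pairs $(j,l)\in\{0,1,2\}\times\{1,2\}$. Take the uniform baseline and $\kappa=3/20$, and set $v_{jl}=\frac12(\mathbb I_{\{j=2\}}-\frac13)$.

| Action | Feedback | Features |
|---|---|---|
| probe 1 | $j$ if $l=1$, otherwise a blank | $x_1$ |
| probe 2 | $j$ if $l=2$, otherwise a blank | $x_2$ |
| probe 3 | $j$ | $x_1+x_2$ |
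| guesses $\pm$ | $\max\{j+l,2\}$ | $x$ |

The first two probes force $f_{jl}(x)=1/6+\theta_{jl}x_l\in[3/20,1/4]$. The third forces $\theta_{j1}=\theta_{j2}=:\theta_j$. Conversely, every small $\theta$ with sum zero is allowed.

Each $u\in\mathcal P_x-\mathcal P_x$ is therefore a matrix of rank at most one. The guesses measure $s=u_{21}+u_{12}$ and $u_{22}$, while $v^\top u=(u_{21}+u_{22})/2$. A vanishing minor gives

$$u_{21}^2=u_{21}s-u_{11}u_{22},$$

so (i) holds with $a=1$ and $b=2$. Condition (ii) holds with $x(z)=(1,z)/(1+z)$ and $\theta=(z-1,1,-z)$. Hence $R_T^*=\widetilde\Theta(T^{3/5})$.

For each fixed $x$, the equation $S_+u=0$ implies $v^\top u=0$ on the span of $\mathcal P_x-\mathcal P_x$. So (i) also holds with $a=b$ and a constant depending on $x$. By the first half of the proof of Lemma 2, the game has regret $\widetilde O(\sqrt T)$ whenever the side information is confined to a fixed finite set.

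To treat an arbitrary dictionary we need two more lemmas. The first finds the required inequality in a space of matrices.

**Lemma 3.** *Suppose that $k=\max_x\dim\mathcal Ax<d$, and let $0<a<b$ be integers. On the space of $kb\times d$ matrices there are a rational linear map $\Lambda$ and a coordinate functional $h_a$ with the following properties.*

*(i) If $\operatorname{rank}U\le k$, then $|h_a(U)|\le C\|\Lambda(U)\|^{a/b}\|U\|^{1-a/b}$.*

*(ii) For small $z>0$, there are $x(z)\in\mathcal K_d$ and bounded matrices $A_1(z),\dots,A_{kb}(z)\in\mathcal A$ such that the matrix $U(z)$ with rows $A_l(z)x(z)$ satisfies $h_a(U(z))=z^a$ and $\|\Lambda(U(z))\|\le Cz^b$.*

*Proof.* The space $\mathcal A$ has a rational basis. After renumbering coordinates, some basis elements $B_1,\dots,B_k$ satisfy $\det[(B_jx)_i]_{i,j\le k}\ne0$ on a dense open subset $O$ of $\operatorname{ri}\mathcal K_d$.

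For $x\in O$, the space $\mathcal Ax$ has a unique basis $y_1(x),\dots,y_k(x)$ whose first $k$ coordinates form $e_1,\dots,e_k$. By Cramer's rule, $y_i(x)=E_i(x)x$, where $E_i(x)\in\mathcal A$ is a rational function of $x$ with rational coefficients and no pole in $O$.

The $y_i$ are not all constant. Otherwise $\mathcal Ax$, which contains $x$, would be a fixed proper subspace containing $O$. Renumbering again, coordinate $k+1$ of $y_1$ has non-zero derivative along a rational line through a rational point of $O$. Parametrize this line locally as $x(z)$, where $z$ is the increment of that coordinate. The inverse function theorem gives convergent expansions

$$\big(y_i(x(z))\big)_{k+1}=\sum_{l\ge0}\beta_{il}z^l,\qquad\beta_{il}\in\mathbb Q,\quad\beta_{11}=1,\quad\beta_{1l}=0\ \text{ for }l\ge2.$$

Index the rows of $U$ by pairs $(i,j)$ with $1\le i\le k$ and $0\le j<b$. Let $h_j=h_j(U)$ be the first entry of row $(1,j)$, and set $h_j=0$ for $j\ge b$. Let $\widetilde U$ arise from $U$ by replacing each row $(u_1,\dots,u_d)$ with $(u_1,\dots,u_k,\ u_{k+1}-\sum_{i\le k}\beta_{i0}u_i)$. Define row $(i,j)$ of $\Lambda(U)$ to be

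$$\widetilde U_{(i,j)}-\Big(h_je_i,\ \sum_{l\ge1}\beta_{il}h_{j+l}\Big).$$

For (ii), use the matrices $z^jE_i(x(z))$, so that row $(i,j)$ of $U(z)$ is $z^jy_i(x(z))$. Then $h_j=z^j$ for $j<b$, and only powers $z^n$ with $n\ge b$ remain in $\Lambda(U(z))$.

For (i), scale $U$ so that its largest entry has absolute value $1$. Let $\varepsilon$ be $k+1$ times the largest absolute entry of $\Lambda(U)$. We may assume $\varepsilon\le1$. The matrix $\widetilde U$ has $k+1$ columns and rank at most $k$, so $\widetilde U\alpha=0$ for some $\alpha$ with $\|\alpha\|_\infty=1$. Therefore

$$\Big|\alpha_ih_j+\alpha_{k+1}\sum_{l\ge1}\beta_{il}h_{j+l}\Big|\le\varepsilon\qquad\text{for all }(i,j).$$

If $|\alpha_i|=1$ for some $i\le k$, downward induction on $j$ gives $|h_a|\le C\varepsilon\le C\varepsilon^{a/b}$.

Otherwise we may take $\alpha_{k+1}=-1$. The rows with $i=1$ then read $|h_{j+1}-\alpha_1h_j|\le\varepsilon$. Iterating from $0$ to $a$, and from $a$ to $b$, gives

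$$|h_a|\le|\alpha_1|^a+a\varepsilon,\qquad|\alpha_1|^{b-a}|h_a|\le(b-a)\varepsilon.$$

Use the first inequality if $|\alpha_1|\le\varepsilon^{1/b}$, and the second otherwise. In both cases $|h_a|\le b\varepsilon^{a/b}$. □

We will use integer matrices as outcomes, with $U$ as their mean. An action that shows a projection of the outcome reveals the whole distribution of that projection, which could say more than its mean. The second lemma lets us move the mean without this extra information.

**Lemma 4.** *Let $\pi_1,\dots,\pi_m$ be rational linear maps on $\mathbb R^n$. There is a linear map $\nu$ from $\mathbb R^n$ to the finitely supported signed measures on $\mathbb Z^n$ such that $\nu(u)$ has total mass $0$ and first moment $u$. Moreover, for each $j$, the image of $\nu(u)$ under $\pi_j$ is a linear function of $\pi_ju$.*

*Proof.* Identify measures with elements of the Noetherian ring $\mathcal R=\mathbb R[t_1^{\pm1},\dots,t_n^{\pm1}]$, with the unit mass at $w$ corresponding to the monomial $t^w$. Total mass and first moment are then the value and the gradient at $\mathbf 1$.

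Choose a basis of integer vectors for each $\ker\pi_j$, and let $\mathcal B$ be the union of these bases. Consider the homogeneous linear system

$$\sum_{i=1}^nw_i\nu_i=(t^w-1)\chi_w\qquad(w\in\mathcal B)\tag{6}$$

in the unknowns $\nu_i$ and $\chi_w$. Over the completion $\widehat{\mathcal R}=\mathbb R[[t_1-1,\dots,t_n-1]]$ it has the solution

$$\nu_i=\log t_i,\qquad\chi_w=\sum_{l\ge0}\frac{(1-t^w)^l}{l+1}.$$

By Fact 4, this solution is a combination of solutions over $\mathcal R$, with power series as coefficients. Replace each coefficient by its Taylor polynomial of degree one. The result is a solution over $\mathcal R$ in which $\nu_i$ has value $0$ and gradient $e_i$ at $\mathbf 1$.

Set $\nu(u)=\sum_iu_i\nu_i$. For a basis vector $w$ of $\ker\pi_j$, equation (6) expresses $\nu(w)$ as the difference between a measure translated by $w$ and the measure itself. Its image under $\pi_j$ is therefore zero. By linearity the image vanishes on all of $\ker\pi_j$, which proves the last claim. □

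*Proof of Theorem 3(b).* Write $\gamma=(2b-a)/(3b-a)$ with integers $0<a<b$. Take $\Lambda$ and $h_a$ from Lemma 3. Apply Lemma 4, in the space of $kb\times d$ matrices, to $\Lambda$ and to the maps $U\mapsto U\Phi^\top$ for $\Phi\in\mathcal D$.

The outcomes are the integer matrices $\omega$ with entries in $[-n_0,n_0]$. Choose $n_0$ large enough that they contain the supports of all $\nu(U)$ and that $M\ge\max\{7,|\mathcal D|\}$. Take the uniform baseline and $\kappa=7/(8M)$. The actions are as follows.

- For each $\Phi\in\mathcal D$, one probe shows $\omega\Phi^\top$ and has feature matrix $\Phi$.
- The guesses show $\Lambda(\omega)$ and have feature matrix $I$. Their losses are given by $v_\omega=h_a(\omega)/(2n_0)$.

The probe with $\Phi=I$ shows $\omega$ itself. So all outcome probabilities are at least $\kappa$, and hence at most $1/4$. This is a guessing game that uses $\mathcal D$. It remains to check the two conditions of Lemma 2.

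Let $f\in\mathcal F$. The mean outcome under $f(x)$ is linear in $x$, so its rows are $A_lx$ for some matrices $A_l$. The model of probe $\Phi$ forces $\Phi A_lx$ to be a linear function of $\Phi x$. Hence $A_l\in\mathcal A$.

It follows that the first moment $U$ of any $u\in\mathcal P_x-\mathcal P_x$ has its rows in $\mathcal Ax$, so $\operatorname{rank}U\le k$. We have $v^\top u=h_a(U)/(2n_0)$. Also, $\Lambda(U)$ is a linear function of $S_+u$, and $U$ is a linear function of $Su$. Lemma 3(i) now gives condition (i).

For condition (ii), let $U_z(x)$ have rows $A_l(z)x$, with the matrices of Lemma 3(ii), and set

$$f(x)=p^\circ+t\,\nu(U_z(x)).$$

For $|t|$ below a constant, all entries are at least $\kappa$. By Lemma 4, the feedback distribution of probe $\Phi$ differs from its baseline by a linear function of the vectors $\Phi A_l(z)x$. These vectors are linear in $\Phi x$, so $f\in\mathcal F$.

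Take $u(z)=\nu(U(z))$. Then $v^\top u(z)=z^a/(2n_0)$. By Lemma 4 again, $S_+u(z)$ is a linear function of $\Lambda(U(z))$, so its norm is at most $Cz^b$. □

The four classical exponents also occur. A game with one action has exponent $0$, and two guesses with no feedback give exponent $1$. Giving every action in the example the features $x$ yields exponent $2/3$, by Case 1 with $u=e_{21}-e_{12}$ and because its fibers are single points. Letting the guesses also show the whole outcome yields exponent $1/2$. With Theorems 2 and 3, this proves the first row of the table in the introduction, already for $d=2$.

*Remark 2 (On the gap between $2/3$ and $1$).* This gap comes from modeling the feedback, as in (1), and it closes if the outcomes are modeled directly. Delete the probes from the games above, but keep the same convex class of linear maps $\mathcal F$. Theorem 1 still applies. In the proof of Lemma 2, the upper bound becomes $G\le C(G/\lambda)^{\rho/2}$. The lower bound uses a small constant $t$ and $z=\lambda^{-1/(2b-a)}$. Thus $\psi(\lambda)=\Theta(\lambda^{-a/(2b-a)})$ and $\gamma=1-a/(2b)$. So two-action games with scalar side information attain every rational exponent in $(1/2,1)$.

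### 6.2 Multinomial logit models

In a logit game the sets $\mathcal P_x$ need not be convex. Intersecting the models can create a singular curve, even when the features ignore the side information.

**Theorem 4.** *The exponents of logit games are exactly the rational numbers in $[0,2/3]$, together with $1$.*

*Proof.* By Theorem 2, no other exponent occurs. The exponents $0$ and $1$ arise as in the linear case. Write any remaining candidate as $\gamma=1-\rho/2$, where $\rho=a/b\in[2/3,2)$ and $a,b\ge2$ are integers.

The outcomes are the pairs $(\xi,\zeta)\in\{\pm1\}^{2b}\times\{\pm1\}^{2a}$ with $\prod_l\xi_l=\prod_l\zeta_l$. Set $v=\xi_1/2$. For a small $\delta>0$, use the following models.

| Action | Feedback | Features of the symbol | Parameter set |
|---|---|---|---|
| probe 1 | $\xi$ | $\sum_l\xi_l$ | $[-\delta,\delta]$ |
| probe 2 | $\zeta$ | $\sum_l\zeta_l$ | $[-\delta,\delta]$ |
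| probe 3 | $(\xi_1,\zeta_1)$ | $(\xi_1,\zeta_1)$ | $[-\delta,\delta]^2$ |
| probe 4 | $\xi_1\zeta_1$ | $\xi_1\zeta_1$ | $[0,\delta]$ |
| guesses $\pm$ | $\zeta_1$ | $\zeta_1$ | $[-\delta,\delta]$ |

The first model makes the $\xi_l$ independent with a common small mean $\alpha$. In particular, outcome probabilities are at most $1/4$. The second makes the $\zeta_l$ independent with a common mean $\beta$. The relation between the products gives $\alpha^{2b}=\beta^{2a}$, and probes 3 and 4 give $\alpha\beta\ge0$. Hence

$$\alpha=\operatorname{sgn}(\beta)|\beta|^\rho.\tag{7}$$

Conversely, every small pair satisfying (7) occurs. The outcomes form a group whose characters are $\prod_{l\in A}\xi_l\prod_{l\in A'}\zeta_l$, with $(A,A')$ identified only with the pair of complements. Give $(A,\emptyset)$ the mean $\alpha^{|A|}$, give $(\emptyset,A')$ the mean $\beta^{|A'|}$, and give $(\{1\},\{1\})$ the mean $\alpha\beta$. Give all other characters mean zero. The only non-trivial character specified twice is $\prod_l\xi_l$, and its two values agree by (7). Fourier inversion yields a distribution within $O(|\alpha|+|\beta|)$ of the uniform one that satisfies all the models.

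Let $P\subseteq\mathcal P_x$ have positive value, and put $G=g_+(P)+g_-(P)$. Then $\alpha$, and hence $\beta$, takes both signs on $P$. So $|\beta|\le Cw_+(P)$ throughout $P$, and (7) gives

$$G\le Cw_+(P)^\rho\le C(G/\lambda)^{\rho/2}.$$

Thus $\psi(\lambda)\le C\lambda^{-r}$ with $r=\rho/(2-\rho)$.

For the converse, take the two distributions constructed above with $\beta=\pm\varepsilon\lambda^{-1/(2-\rho)}$. For a guess, gap minus $\lambda$ times squared width is at least $(c\varepsilon^\rho-C\varepsilon^2)\lambda^{-r}$. For a probe it is at least $1/4-C\lambda(\alpha^2+\beta^2)$. Since $\rho\ge2/3$, this exceeds $1/8$ when $\varepsilon$ is small and $\lambda\ge1$. Hence $\psi(\lambda)=\Theta(\lambda^{-r})$, and (4) gives the exponent $1-\rho/2$. □

## 7 Conclusions

Separate models of one hidden outcome constrain each other, and these constraints can change the growth rate of the regret. For linear models, the four classical rates survive in every game exactly when the feature dictionary has a cyclic vector. Otherwise the rational exponents fill the interval between easy and hard games. In all cases, one estimator per action is enough to reach the optimal exponent, provided that the confidence sets are intersected with $\mathcal P_x$.

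Our bounds leave a factor of $\log^2T$, and we have not tracked the game-dependent constants. Theorem 3(b) uses the rationality of the feature matrices, and we do not know whether it holds for arbitrary real ones. Finally, the opponent in our lower bounds chooses its side information as a function of the horizon. Which rates occur when the side information is drawn from one fixed distribution remains open.
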